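# Worst-Case Limits of Momentum for Cycle Spinning with Convex Penalties: Two Shifts Versus Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cycle spinning solves regularized inverse problems by applying the proximal operator of one of $K$ shifted penalties at each iteration. Kamilov, Bostan, and Unser asked whether standard acceleration techniques improve its $\mathcal O(1/\sqrt t)$ rate. We answer this question for FISTA-type momentum applied at every iteration, in the worst case over convex Lipschitz penalties. For $K=2$ and a least-squares data term, an explicit schedule gives the rate $\mathcal O(1/t)$. For every fixed $K\ge3$, we prove the lower bound $\Omega(1/\sqrt{T\log T})$ after $T$ iterations, in dimension $\mathcal O(T)$. It holds for all predetermined momenta in $[0,1]$, all predetermined step sizes that drop by at most a fixed factor within a cycle, and all convex combinations of the iterates. The penalties in this bound are shifts of one convex function, but are not wavelet $\ell_1$-norms. We also give a Haar-wavelet deblurring problem with four transforms on which the two-shift schedule returns to a nonoptimal starting point infinitely often.**

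***Index Terms*—Cycle spinning, FISTA, incremental proximal methods, lower bounds.**

## I. Introduction

A signal $\mathbf x\in\mathbb R^N$ is commonly recovered from noisy measurements $\mathbf y\approx\mathbf H\mathbf x$ by minimizing a cost of the form

$$f(\mathbf x)=d(\mathbf x)+\frac1K\sum_{k=1}^KR_k(\mathbf x),\qquad d(\mathbf x)=\frac12\|\mathbf y-\mathbf H\mathbf x\|^2,\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. In wavelet-based reconstruction, $R_k(\mathbf x)=\lambda\|\mathbf W_k\mathbf x\|_1$, where $\mathbf W_k$ is the $k$-th shift of an orthogonal wavelet transform. The proximal operator of $\gamma R_k$ then applies the soft threshold $\mathcal T(w;\gamma\lambda)=(|w|-\gamma\lambda)_+\operatorname{sgn}(w)$ to the wavelet coefficients.

Cycle spinning originated in denoising [2]. Its iterative form uses a single shift per iteration [3]. Kamilov, Bostan, and Unser [1] related this iteration to (1). Working with general convex penalties that have bounded subgradients, they derived an $\mathcal O(1/\sqrt t)$ bound on a running average of the cost gaps. They closed by asking whether the usual accelerations of iterative thresholding, such as FISTA [4], lead to a faster rate. Momentum and wavelet shifts have also been combined in practice [5]. We therefore study

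$$\mathbf v^t=\mathbf x^{t-1}+\beta_t(\mathbf x^{t-1}-\mathbf x^{t-2}),\tag{2a}$$

$$\mathbf x^t=\operatorname{prox}_{\gamma_tR_{k_t}}\big(\mathbf v^t-\gamma_t\nabla d(\mathbf v^t)\big),\tag{2b}$$

where $\mathbf x^{-1}=\mathbf x^0$ and $k_t=1+((t-1)\bmod K)$. The choice $\beta_t=0$ gives the algorithm of [1], which is an incremental proximal method [6]. Recent last-iterate analyses of such methods without momentum include [7], [8].

Existing complexity results leave the rate of (2) open. If all $K$ proximal operators are averaged at every iteration, momentum gives $\mathcal O(1/T)$ [9]; see [10] for the use of such averages with Haar wavelets. For fixed $K\ge2$, the oracle lower bound for proximal methods is likewise of order $1/T$ [11]. The $1/\sqrt T$ barrier for subgradient methods [12] does not apply to exact proximal steps, and neither do the barriers for arbitrary inexact oracles [13]. Differences between two and three operators are known for cycles of projections [14] and for splitting without extra memory [15], [16]. Those results concern fixed points and do not give rates for time-varying parameters.

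In this letter, we show that the worst-case exponent of (2) is $1$ for two penalties and, under a mild restriction on the step sizes, no better than $1/2$ for three or more. To our knowledge, the best lower bound previously available for (2) with general schedules was the oracle bound of order $1/T$.

The closest result in method is that of Ma and Zhang [17]. They prove the last-iterate bound $\Omega(T^{-(1+\sqrt5)/2}/\log T)$ for the heavy-ball method with predetermined schedules on one smooth convex function. Two devices used below also appear in their proof: a chain that passes velocity to fresh coordinates, and a partition of time into blocks that retain half of the momentum. Prescribing a trajectory and then fitting a convex function to it is the interpolation approach of [18], [19].

## II. Main Results

Throughout, the $R_k$ are convex and $G$-Lipschitz, and $f$ has a minimizer $\mathbf x^*$ with $\|\mathbf x^0-\mathbf x^*\|\le D$. We write $f^*=f(\mathbf x^*)$. As is usual for FISTA, $D$ bounds only the initial distance. Unlike [1], we do not assume that the iterates stay in a set of diameter $D$.

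**Theorem 1:** Let $K\ge3$, $T\ge1$, $G,D>0$, and $\rho\in(0,1]$. Let $\beta_1,\dots,\beta_T\in[0,1]$ be arbitrary. Let $\gamma_1,\dots,\gamma_T>0$ satisfy

$$\gamma_{t+j}\ge\rho\,\gamma_t\qquad\text{whenever }k_t=1,\ j\in\{1,2\},\ t+j\le T.\tag{3}$$

Then there is a problem as above, with $d=0$ and $N\le T+3K$, such that every $\mathbf x$ in the convex hull of the iterates $\mathbf x^0,\dots,\mathbf x^T$ of (2) satisfies

$$f(\mathbf x)-f^*\ge\frac{\rho\,GD}{2^{11}K\sqrt{T\lceil\log_2(2T/\rho)\rceil}}.\tag{4}$$

Its penalties have the form $R_k(\mathbf x)=R(\mathbf S^{k-1}\mathbf x)$, where $\mathbf S$ is the circular shift by $N/K$ samples. Moreover,

$$\langle\mathbf v^t-\mathbf x^t,\mathbf x^t-\mathbf x^{t-1}\rangle\le0,\qquad 1\le t\le T.\tag{5}$$

All proofs are given in the Appendix.

The schedule may depend on $T$, $G$, and $D$. It need not be monotone, and it may contain restarts. Condition (3) holds with $\rho=3^{-p}$ when $\gamma_t$ is proportional to $t^{-p}$ with $p\ge0$, which includes the steps of [1]. It holds with $\rho=1$ for any steps that are constant within each cycle, however large. By (5), the gradient test for adaptive restart [20], which fires when this inner product is positive, never fires. The bound therefore remains valid when that test is added.

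For fixed $K$ and $d=0$, the iteration without momentum and with a suitable constant step achieves $\mathcal O(GD/\sqrt T)$ at its best iterate [6]. For fixed $\rho$, momentum can thus improve this guarantee by at most a factor of order $\sqrt{\log T}$.

The assumption $K\ge3$ cannot be removed.

**Theorem 2:** Let $K=2$, let $L>0$ satisfy $L\ge\lambda_{\max}(\mathbf H^T\mathbf H)$, and let $0<a\le1/(4L)$. Set

$$\gamma_t=\frac at,\qquad\beta_t=\frac{(t-2)_+}{t}.\tag{6}$$

Then, for every $t\ge2$, the iterates of (2) satisfy

$$f(\mathbf x^t)-f^*\le\frac{10\,(D+2aG)^2}{a\,t}.\tag{7}$$

With $a=\min\{1/(4L),D/(2G)\}$, the bound is at most $80\max\{2LD^2,GD\}/t$. Other accelerated schemes for two proximal operators are known [21], [22], and they extrapolate after both operators have been applied. Theorem 2 shows that (2) itself reaches the order of the oracle bound [11].

A simple picture explains the threshold. Let $\beta_t=1$, and let one penalty act as a wall that is inspected every $K$ iterations. A point that crosses the wall at unit speed just after an inspection reaches depth $K-1$. It is then projected back in one step, so it leaves with speed $K-1$. The collision creates energy exactly when $K\ge3$. Our construction uses this energy to sustain a long sequence of collisions, during which the algorithm receives no push toward the minimizer.

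## III. Examples

The two experiments of [1] lie on opposite sides of the threshold. Both use one-level Haar transforms and penalize only the detail coefficients.

The first is one-dimensional total-variation regularization, for which $K=2$. For even $N$, Theorem 2 applies with $G=\lambda\sqrt{N/2}$ and any $\mathbf H$.

The second is image deblurring with two horizontal and two vertical transforms, for which $K=4$. Here the schedule (6) can fail to converge. Consider periodic images with $N$ pixels and side lengths divisible by four, and visit the four transforms in any fixed order. Let $\mathbf p$ be the stripe image that repeats $1,1,-1,-1$ along the direction of the fourth transform and is constant in the other direction. Position the stripes so that every pixel pair of the fourth transform contains opposite signs.

**Proposition 1:** Let $\mathbf H$ be the $4\times4$ moving average, let $\mathbf y=\mathbf 0$, and let $R_k$ be $\lambda>0$ times the $\ell_1$-norm of the detail coefficients of the $k$-th transform. For any $a>0$, run (2) with (6) from $\mathbf x^0=a\lambda\mathbf p/(4\sqrt2)$. Then, for all $n\ge1$,

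$$\mathbf x^{2n^2}=(-1)^{n-1}\mathbf x^0,\qquad f(\mathbf x^{2n^2})-f^*=\frac{a\lambda^2N}{32}.\tag{8}$$

With the same steps and no momentum, the iteration reaches a minimizer in finitely many steps.

## IV. Conclusion and Future Work

For convex Lipschitz penalties, predetermined momentum at every iteration accelerates cycle spinning with two shifts. With three or more shifts, momenta in $[0,1]$, and steps that obey (3), it cannot improve the worst-case exponent $1/2$.

Several questions remain. A factor $\sqrt{\log T}$ separates (4) from the upper bound, and we have not optimized the dependence on $K$. The problem in Theorem 1 depends on the horizon and on the schedule, and its penalties are not wavelet $\ell_1$-norms. For such norms we have proved failure only for the schedule (6). Steps that violate (3), momentum applied once per cycle, and general adaptive rules are not covered.

## V. Appendix

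### A. Facts from Convex Analysis

For a finite convex function $R$ and $\gamma>0$, the point $\operatorname{prox}_{\gamma R}(\mathbf v)$ is the minimizer of $\frac12\|\cdot-\mathbf v\|^2+\gamma R$. Thus

$$\mathbf x=\operatorname{prox}_{\gamma R}(\mathbf v)\iff\mathbf v-\mathbf x\in\gamma\,\partial R(\mathbf x).\tag{9}$$

If an affine function lies below $R$ and equals it at $\mathbf x$, its gradient belongs to $\partial R(\mathbf x)$.

Running (2) with $d=0$ and the penalties $GD\,R_k(\cdot/D)$ produces $D$ times the iterates for the penalties $R_k$, the steps $\gamma_tG/D$, and the starting point $\mathbf x^0/D$. It therefore suffices to prove Theorem 1 for $G=D=1$.

### B. Construction of the Trajectory

Set

$$\nu=\Big\lceil\log_2\frac{2T}\rho\Big\rceil,\quad\mu=\frac{\rho}{256\sqrt{T\nu}},\quad\epsilon=\frac\rho2,\quad h=\frac{\mu}{8\epsilon^2},\quad J=33\nu.\tag{10}$$

Then $\mu\le2h$ and $\mu h=2^{-17}/(T\nu)$. Let $\phi(\xi)=\mu\xi^2/2$ for $|\xi|\le1$, and $\phi(\xi)=\mu(|\xi|-1/2)$ otherwise.

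We prescribe points $\mathbf x^t=(\mathbf u^t,\xi_t,\eta_t)$, starting from $\mathbf x^{-1}=\mathbf x^0=(\mathbf 0,1,0)$. The vector $\mathbf u$ carries the collisions. The scalar $\xi$ measures progress toward the minimizer, which will be the origin. The scalar $\eta$ neutralizes large steps.

*1) Blocks and groups.* Partition $\{1,\dots,T\}$ into consecutive *blocks*. A block that starts at $b$ consists of all $t\in[b,T]$ with $\beta_{b+1}\cdots\beta_t\ge1/2$, where an empty product equals one.

Call $t$ a *visit* if $k_t=1$. Its *scale* is the largest of the numbers $h2^{-j}$, $0\le j\le\nu$, that does not exceed $\gamma_t$. If there is no such number, the visit is *minor*. The visits with a common block and a common scale form a *group*.

List a nonempty group of scale $\sigma$ as $t_{1-J}<t_{2-J}<\dots<t_n$, where $n$ may be negative, and set

$$q=\lceil384\mu/\sigma\rceil+2.\tag{11}$$

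The visit $t_i$ is *stalled* if $q\le i\le n-q$. All other visits, including the minor ones, are *free*.

*2) The coordinate $\mathbf u$.* Give each group its own orthonormal vectors $\mathbf e_{1-J},\dots,\mathbf e_n$, orthogonal to those of all other groups. Let $\mathbf U_{-J}=\mathbf 0$ and $\mathbf U_{1-J}=2^{-J/2}\mathbf e_{1-J}$. For $i>1-J$, let

$$\mathbf U_i=(1-\alpha_i)\mathbf U_{i-1}+\sqrt{\alpha_i(3-\alpha_i)}\,\|\mathbf U_{i-1}\|\,\mathbf e_i,\qquad\alpha_i=\frac1{\max\{1,i-1\}}.\tag{12}$$

Write $\mathbf P_i=\mathbf U_{i-1}-\mathbf U_i$ for $1-J\le i\le n$.

Let $b$ be the start of the block that contains the group, and put $w_t=\beta_{b+1}\cdots\beta_t$ for all $b\le t\le T$. Let $i(t)$ be the largest $i$ with $t_i\le t$, or $-J$ if there is none. We define the component of $\mathbf u^t-\mathbf u^{t-1}$ in the span of this group to be zero for $t<b$ and

$$\frac\sigma4\,w_t\,\mathbf U_{i(t)}\qquad\text{for }b\le t\le T.\tag{13}$$

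Since $w_t=\beta_tw_{t-1}$ for $t>b$, summing over the groups gives

$$\mathbf u^{t-1}+\beta_t(\mathbf u^{t-1}-\mathbf u^{t-2})-\mathbf u^t=\begin{cases}\frac\sigma4w_t\mathbf P_i,&\text{if }t=t_i\text{ in some group},\\ \mathbf 0,&\text{otherwise}.\end{cases}\tag{14}$$

*3) The coordinates $\xi$ and $\eta$.* Let $\tilde\xi_t=\xi_{t-1}+\beta_t(\xi_{t-1}-\xi_{t-2})$. If $t$ is not a free visit, set $\xi_t=\tilde\xi_t$. At a free visit, let $\xi_t$ solve

$$\xi+\min\{\gamma_t,\phi(\xi)/\epsilon^2\}\,\phi'(\xi)=\tilde\xi_t.\tag{15}$$

The left side is continuous, odd, strictly increasing, and unbounded, so there is exactly one solution. At every visit, set

$$\tau_t=\min\{\gamma_t,\phi(\xi_t)/\epsilon^2\},\qquad\eta_t=\epsilon\tau_t.\tag{16}$$

At all other times, set $\eta_t=0$.

### C. Main Technical Lemmas

The first lemma describes the collisions, the second shows that $\xi$ moves slowly, and the third shows that the trajectory is compatible with a convex function.

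**Lemma 1:** Within each group, the following hold for all indices at which the vectors are defined.

(a) $\|\mathbf P_i\|^2\le3$.

(b) $\langle\mathbf P_i,\mathbf U_m\rangle\ge0$ for $m<i$, and $\langle\mathbf P_i,\mathbf U_m\rangle\le0$ for $m\ge i$.

(c) If $i>1-J$, then $\langle\mathbf P_i,\mathbf U_i\rangle=-2\langle\mathbf P_i,\mathbf U_{i-1}\rangle$.

(d) If $i\ge3$, then $\sum_{m=1}^{i-1}\langle\mathbf P_i,\mathbf U_m\rangle=i/3$, and $\langle\mathbf P_i,\mathbf U_m\rangle\le-1$ for $i\le m\le2i-1$.

*Proof:* Let $E_i=\|\mathbf U_i\|^2$. For $i>1-J$, (12) gives

$$E_i=(1+\alpha_i)E_{i-1},\qquad\|\mathbf P_i\|^2=3\alpha_iE_{i-1},$$

$$\langle\mathbf P_i,\mathbf U_{i-1}\rangle=\alpha_iE_{i-1},\qquad\langle\mathbf P_i,\mathbf U_i\rangle=-2\alpha_iE_{i-1}.$$

Hence $E_i=2^{i-1}$ for $1-J\le i\le1$, and $E_i=i$ for $i\ge1$. In particular, $\alpha_iE_{i-1}\le1$, with equality for $i\ge2$. Together with $\mathbf P_{1-J}=-\mathbf U_{1-J}$, this proves (a) and (c).

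For $m<i$ and $i>1-J$, we have $\langle\mathbf P_i,\mathbf U_m\rangle=\alpha_i\langle\mathbf U_{i-1},\mathbf U_m\rangle$. This is nonnegative because all the $\mathbf U_m$ have nonnegative coordinates. For $i=1-J$, the only earlier vector is zero. For $m\ge i$,

$$\langle\mathbf P_i,\mathbf U_m\rangle=\langle\mathbf P_i,\mathbf U_i\rangle\prod_{j=i+1}^m(1-\alpha_j)\le0.$$

This proves (b).

Finally, $1-\alpha_j=(j-2)/(j-1)$ for $j\ge2$. For $i\ge3$, the products telescope to

$$\langle\mathbf P_i,\mathbf U_m\rangle=\begin{cases}\dfrac{m(m-1)}{(i-1)(i-2)},&1\le m<i,\\[2mm]-\dfrac{2(i-1)}{m-1},&m\ge i.\end{cases}$$

Since $\sum_{m=1}^{i-1}m(m-1)=i(i-1)(i-2)/3$, (d) follows. ■

**Lemma 2:** For $1\le t\le T$,

$$0\le\xi_{t-1}-\xi_t\le\frac1{2T},\qquad\frac12\le\xi_t\le1.\tag{17}$$

At a visit of scale $\sigma$, we have $\sigma\le\tau_t\le4\sigma$. If that visit is free, then also $\xi_{t-1}-\xi_t\ge\mu\sigma/2$.

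*Proof:* We first bound the sum of $\min\{\gamma_t,4h\}$ over the free visits of one block. The minor visits contribute at most $Th2^{-\nu}\le h$. A group of scale $\sigma$ has at most $J+2q-1\le J+5+768\mu/\sigma$ free visits, and each contributes at most $4\sigma$. There are $\nu+1$ scales, and their sum is at most $2h$. Using $\mu\le2h$, the total is at most

$$h+8h(J+5)+3072\mu(\nu+1)\le2^{14}h\nu=\frac1{8\mu T}.\tag{18}$$

Write $\delta_t=\xi_{t-1}-\xi_t$, with $\delta_0=0$, and suppose that (17) holds before time $t$. Then $1-t/(2T)\le\tilde\xi_t\le1$, and hence $0<\xi_t\le\tilde\xi_t\le1$. If $t$ is a visit, this gives $\tau_t\le\min\{\gamma_t,4h\}$. It also gives

$$\delta_t=\beta_t\delta_{t-1}+\begin{cases}\mu\tau_t\xi_t,&\text{if }t\text{ is a free visit},\\0,&\text{otherwise}.\end{cases}\tag{19}$$

Unrolling this recursion yields

$$0\le\delta_t\le\mu\sum_{s\le t,\ s\text{ free}}\min\{\gamma_s,4h\}\,\beta_{s+1}\cdots\beta_t.$$

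If consecutive blocks start at $b$ and $b'$, then $\beta_{b+1}\cdots\beta_{b'}<1/2$. Therefore $\beta_{s+1}\cdots\beta_t\le2^{1-m}$ when $s$ lies $m\ge1$ blocks before $t$. By (18),

$$\delta_t\le\frac1{8T}\Big(1+\sum_{m\ge1}2^{1-m}\Big)=\frac3{8T}.$$

It follows that $\xi_t\ge1-t/(2T)\ge1/2$, which completes the induction.

By (17), $h\le\phi(\xi_t)/\epsilon^2\le4h$. At a visit of scale $\sigma$, we thus have

$$\sigma\le\min\{\gamma_t,h\}\le\tau_t\le\min\{\gamma_t,4h\}\le4\sigma.$$

The last claim follows from (19). ■

We now attach an affine function to every visit $t$. If $t$ is minor, set $\mathbf g_t=\mathbf 0$. If $t=t_i$ in a group of scale $\sigma$, set

$$\mathbf g_t=\kappa_t\mathbf P_i,\qquad\kappa_t=\frac{\sigma w_t}{4\tau_t}\in\Big[\frac1{32},\frac14\Big].\tag{20}$$

The inclusion follows from Lemma 2 and $1/2\le w_t\le1$. Let $\zeta_t=\phi'(\xi_t)$ if $t$ is free, and $\zeta_t=0$ if $t$ is stalled. Define

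$$\psi_t(\mathbf u,\xi)=\phi(\xi_t)+\zeta_t(\xi-\xi_t)+\langle\mathbf g_t,\mathbf u-\mathbf u^t\rangle.\tag{21}$$

**Lemma 3:** For all visits $s$ and $t$, we have $\psi_t(\mathbf u^s,\xi_s)\le\phi(\xi_s)$ and $\psi_t(\mathbf 0,0)\le0$.

*Proof:* If $t$ is minor, then $\psi_t$ is a tangent of $\phi$ and both claims hold. The first claim is an equality when $s=t$.

Now let $t=t_i$ belong to a group of scale $\sigma$ whose block starts at $b$. Put $Q(s)=\langle\mathbf g_t,\mathbf u^t-\mathbf u^s\rangle$ for $0\le s\le T$, and recall that $\mathbf u^0=\mathbf 0$. By (13) and Lemma 1(b),

$$Q(s)=-\frac{\kappa_t\sigma}4\sum_{r=t+1}^sw_r\langle\mathbf P_i,\mathbf U_{i(r)}\rangle\ge0,\qquad s>t.\tag{22}$$

Similarly,

$$Q(s)=\frac{\kappa_t\sigma}4\sum_{r=\max\{b,s+1\}}^tw_r\langle\mathbf P_i,\mathbf U_{i(r)}\rangle,\qquad s<t.\tag{23}$$

Suppose that $i>1-J$, and that $s$ is an earlier visit or $s=0$. Because $K\ge3$, we have $s\le t-3$ and $t_{i-1}\le t-3$. The sum in (23) therefore contains the times $t-2$, $t-1$, and $t$. By Lemma 1(b) and (c), their joint contribution is

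$$(w_{t-2}+w_{t-1}-2w_t)\langle\mathbf P_i,\mathbf U_{i-1}\rangle\ge0,\tag{24}$$

since $w_r$ is nonincreasing. All other terms are nonnegative, so $Q(s)\ge0$. We now distinguish three cases.

*Case 1: $t$ is free and $i>1-J$.* The first two terms of (21) form a tangent of $\phi$, and $Q\ge0$ at every visit and at $0$. Both claims follow.

*Case 2: $i=1-J$.* This visit is free. Later visits are handled as in Case 1, using (22). For $0\le s<t$, (23) gives $Q(s)\ge-\sigma2^{-J}/16$.

On $[0,1]$, the function $\phi$ exceeds its tangent at $\xi_t$ by $\mu(\xi-\xi_t)^2/2$. By Lemma 2 and $\mu\sigma\le1$, we have $|\xi-\xi_t|\ge\mu\sigma/2$ both for $\xi=\xi_s$ with $s<t$ and for $\xi=0$. The excess is thus at least $\mu^3\sigma^2/8$, and it suffices to show that $2\mu^3\sigma\ge2^{-J}$. From $\sigma\ge h2^{-\nu}$, $\rho/T\ge2^{1-\nu}$, and $\nu\le2^{\nu-1}$, we obtain

$$2\mu^3\sigma\ge2^{-32-\nu}\Big(\frac{\rho}{T\nu}\Big)^2\ge2^{-28-5\nu}\ge2^{-J}.$$

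*Case 3: $t$ is stalled.* Here $\psi_t(\mathbf u^s,\xi)=\phi(\xi_t)-Q(s)$ for every $\xi$, and $i\ge q\ge3$. For an earlier visit $s$, we have $Q(s)\ge0$ and $\phi(\xi_t)\le\phi(\xi_s)$, as required.

For the origin, take $s=0$ in (23). By (24) and Lemma 1(b), we may discard all times except $t_1,\dots,t_{i-1}$. These lie in the block, so Lemma 1(d) and (11) give

$$Q(0)\ge\frac\sigma{128}\cdot\frac12\cdot\frac i3\ge\frac{\sigma q}{768}\ge\frac\mu2\ge\phi(\xi_t).$$

Finally, let $s>t$. The visit $t_{i+q}$ exists, and $t+q\le t_{i+q}$. Hence $q\le T$, and for $t<r\le t+q$ we have $w_r\ge1/2$ and $i\le i(r)\le i+q/3\le2i-1$. By (22) and Lemma 1(d),

$$Q(s)\ge\frac\sigma{256}\min\{s-t,q\}\ge\frac{\sigma q}{256}\cdot\frac{s-t}T\ge\frac{\mu(s-t)}{2T}\ge\phi(\xi_t)-\phi(\xi_s).$$

The last step uses (17) and the fact that $\phi$ is $\mu$-Lipschitz. ■

### D. Proof of Theorem 1

Let $\Psi(\mathbf u,\xi)$ be the maximum of $\phi(\xi)$ and all the $\psi_t(\mathbf u,\xi)$. Define

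$$R_1(\mathbf x)=\big(\Psi(\mathbf u,\xi)-\epsilon\eta\big)_+,\qquad R_2(\mathbf x)=\dots=R_K(\mathbf x)=|\eta|.\tag{25}$$

These functions are convex and nonnegative. They are $1$-Lipschitz because $\|\mathbf g_t\|^2+\mu^2+\epsilon^2\le3/16+\mu^2+1/4<1$. By Lemma 3, they all vanish at the origin. Thus $f^*=0$, and $\mathbf x^0$ is at distance one from a minimizer. The dimension is at most $\lceil T/K\rceil+2$.

We check that the prescribed points obey (2). At a visit $t$, we have $\eta_{t-1}=\eta_{t-2}=0$, since $K\ge3$. Equations (14)–(16) and (20) then give

$$\mathbf v^t-\mathbf x^t=\tau_t\,(\mathbf g_t,\zeta_t,-\epsilon).\tag{26}$$

Put $\theta=\tau_t/\gamma_t\in(0,1]$. The affine function $\theta(\psi_t-\epsilon\eta)$ lies below $R_1$. By Lemma 3 and (16),

$$\Psi(\mathbf u^t,\xi_t)-\epsilon\eta_t=\psi_t(\mathbf u^t,\xi_t)-\epsilon\eta_t=\phi(\xi_t)-\epsilon^2\tau_t\ge0,$$

and this quantity is zero if $\theta<1$. The affine function therefore equals $R_1$ at $\mathbf x^t$. By (9) and (26), $\mathbf x^t=\operatorname{prox}_{\gamma_tR_1}(\mathbf v^t)$.

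At all other times, the proximal operator leaves $\mathbf u$ and $\xi$ unchanged, as prescribed, and soft-thresholds $\eta$. In the two steps that follow a visit $t$, the extrapolated values of $\eta$ are $(1+\beta_{t+1})\epsilon\tau_t$ and $-\beta_{t+2}\epsilon\tau_t$. Both have magnitude at most $\rho\gamma_t$, so (3) ensures that both are mapped to zero. In the rest of the cycle, the extrapolated value is already zero. Hence the prescribed points are the iterates of (2).

For every $\mathbf x$,

$$Kf(\mathbf x)\ge\Psi(\mathbf u,\xi)-\epsilon\eta+|\eta|\ge\phi(\xi).$$

By Lemma 2, $\xi\ge1/2$ on the convex hull of the iterates. There we have $f\ge\mu/(8K)$, which is (4).

At a visit, the inner product in (5) equals

$$\tau_t\big[\langle\mathbf g_t,\mathbf u^t-\mathbf u^{t-1}\rangle+\zeta_t(\xi_t-\xi_{t-1})-\epsilon\eta_t\big].$$

Each term is nonpositive, by Lemmas 1(b) and 2. At the next time, the inner product equals $-(1+\beta_{t+1})\eta_t^2$. At all remaining times it is zero. This proves (5).

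It remains to turn the penalties into shifts of one function. On $K$ copies of the space, whose total dimension is at most $T+3K$, let

$$R(\mathbf x_1,\dots,\mathbf x_K)=\max_kR_k(\mathbf x_k),\qquad\mathbf S(\mathbf x_1,\dots,\mathbf x_K)=(\mathbf x_K,\mathbf x_1,\dots,\mathbf x_{K-1}).$$

The function $R$ is convex, nonnegative, and $1$-Lipschitz. We have $R(\mathbf S^{k-1}\mathbf x)\ge R_k(\mathbf x_1)$, with equality when $\mathbf x_2=\dots=\mathbf x_K=\mathbf 0$. The proximal operator of $\gamma R\circ\mathbf S^{k-1}$ therefore maps $(\mathbf v,\mathbf 0,\dots,\mathbf 0)$ to $(\operatorname{prox}_{\gamma R_k}(\mathbf v),\mathbf 0,\dots,\mathbf 0)$. Starting from $(\mathbf x^0,\mathbf 0,\dots,\mathbf 0)$ reproduces the trajectory and its costs, and the origin is still a minimizer. ■

### E. Proof of Theorem 2

Translate so that $\mathbf x^*=\mathbf 0$. Let $\mathbf A=\mathbf H^T\mathbf H$, and write $\langle\cdot,\cdot\rangle_A$ and $\|\cdot\|_A$ for the associated bilinear form and seminorm. Optimality of the origin gives $\|\nabla d(\mathbf 0)\|\le G$. The functions

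$$r_k(\mathbf x)=R_k(\mathbf x)-R_k(\mathbf 0)+\langle\nabla d(\mathbf 0),\mathbf x\rangle$$

are thus convex and $2G$-Lipschitz. They vanish at the origin and satisfy

$$2(f(\mathbf x)-f^*)=r_1(\mathbf x)+r_2(\mathbf x)+\|\mathbf x\|_A^2.\tag{27}$$

By (9), $\mathbf x^t=\mathbf v^t-(a/t)(\mathbf A\mathbf v^t+\mathbf g^t)$ for some $\mathbf g^t\in\partial r_{k_t}(\mathbf x^t)$.

Put $\mathbf s^t=t\mathbf x^t$ and $\mathbf z^t=\mathbf s^t-\mathbf s^{t-1}$. The latter is the usual auxiliary sequence in the analysis of FISTA [4]. For $t\ge2$, (6) gives $t\mathbf v^t=2\mathbf s^{t-1}-\mathbf s^{t-2}$. Hence $\mathbf z^t-\mathbf z^{t-1}=-a(\mathbf A\mathbf v^t+\mathbf g^t)$, and

$$\|\mathbf z^t\|^2-\|\mathbf z^{t-1}\|^2=-a\langle\mathbf A\mathbf v^t+\mathbf g^t,\mathbf s^t-\mathbf s^{t-2}\rangle.\tag{28}$$

Let $p_t=t\,r_{k_t}(\mathbf x^t)$ and $p_0=0$. Because $K=2$, times $t$ and $t-2$ use the same penalty. Convexity gives

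$$\langle\mathbf g^t,\mathbf s^t-\mathbf s^{t-2}\rangle=2\langle\mathbf g^t,\mathbf x^t\rangle+(t-2)\langle\mathbf g^t,\mathbf x^t-\mathbf x^{t-2}\rangle\ge p_t-p_{t-2}.\tag{29}$$

Let $B_t=\langle\mathbf s^t,\mathbf s^{t-1}\rangle_A-\frac12\|\mathbf z^t\|_A^2$. Since $t\mathbf v^t=\mathbf s^{t-1}+\mathbf z^{t-1}$, expanding gives

$$t\langle\mathbf A\mathbf v^t,\mathbf s^t-\mathbf s^{t-2}\rangle=B_t-B_{t-1}+\tfrac12\|\mathbf z^t+\mathbf z^{t-1}\|_A^2\ge B_t-B_{t-1}.\tag{30}$$

We insert (29) and (30) into (28) and sum, to obtain

$$\frac{\|\mathbf z^t\|^2}a+p_t+p_{t-1}+\sum_{j=2}^t\frac{B_j-B_{j-1}}j\le\frac{\|\mathbf z^1\|^2}a+p_1.\tag{31}$$

Fix $T\ge2$, let $M=\max_{1\le j\le T}\|\mathbf z^j\|$, and consider $2\le t\le T$. Since $\mathbf x^t$ is the average of $\mathbf z^1,\dots,\mathbf z^t$, we have $\|\mathbf x^t\|\le M$. Consequently,

$$\frac{B_t}t=t\|\mathbf x^t\|_A^2-\langle\mathbf x^t,\mathbf z^t\rangle_A-\frac{\|\mathbf z^t\|_A^2}{2t}\ge t\|\mathbf x^t\|_A^2-\frac54LM^2.$$

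We also have $B_1\le0$. Moreover, $B_j\ge-\frac34LM^2$ for $j\le T$, because $\langle\mathbf s^j,\mathbf s^{j-1}\rangle_A\ge-\frac14\|\mathbf z^j\|_A^2$. Summation by parts now gives

$$\sum_{j=2}^t\frac{B_j-B_{j-1}}j=\frac{B_t}t+\sum_{j=2}^{t-1}\frac{B_j}{j(j+1)}-\frac{B_1}2\ge t\|\mathbf x^t\|_A^2-2LM^2.$$

Next, convexity and $t\mathbf x^t=(t-1)\mathbf x^{t-1}+\mathbf z^t$ imply $t\,r_{k_{t-1}}(\mathbf x^t)\le p_{t-1}+2GM$. Finally, $p_1\le2GM$, and $\|\mathbf z^1\|=\|(\mathbf I-a\mathbf A)\mathbf x^0-a\mathbf g^1\|\le\Delta$, where $\Delta=D+2aG$. With (27), these bounds turn (31) into

$$2at\,(f(\mathbf x^t)-f^*)+\|\mathbf z^t\|^2\le\Delta^2+4aGM+2aLM^2\le\Delta^2+2\Delta M+\tfrac12M^2.\tag{32}$$

The right side also bounds $\|\mathbf z^1\|^2$, and hence it bounds $M^2$. It follows that $M\le(2+\sqrt6)\Delta$. The right side of (32) is then at most $(2+\sqrt6)^2\Delta^2<20\Delta^2$, which proves (7). ■

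### F. Proof of Proposition 1

We have $\mathbf H\mathbf p=\mathbf 0$, so $\nabla d$ vanishes on the multiples of $\mathbf p$. The detail coefficients of $\mathbf p$ are zero for the first three transforms. For the fourth, they equal $\pm\sqrt2$, and the lowpass coefficients are zero. The first three proximal operators therefore fix $\theta\mathbf p$, and the fourth maps it to $\mathcal T(\theta;\gamma_t\lambda/\sqrt2)\mathbf p$. We also have $f^*=0$ and $f(\pm\mathbf x^0)=a\lambda^2N/32$. Without momentum, the iterates reach zero in finitely many steps because $\sum_j\gamma_{4j}=\infty$.

With (6), write $t\mathbf x^t=s_t\mathbf x^0$. Then $s_0=0$, $s_1=1$, and, for $t\ge2$,

$$s_t=\begin{cases}\mathcal T(2s_{t-1}-s_{t-2};4),&\text{if }4\text{ divides }t,\\2s_{t-1}-s_{t-2},&\text{otherwise}.\end{cases}\tag{33}$$

Let $m_n=2n(n-1)$, which is a multiple of four. We claim that, for $n\ge1$, $0\le j\le n$, and $t=m_n+4j$,

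$$s_t=(-1)^{n-1}\,8j(n-j),\qquad s_{t+1}-s_t=(-1)^{n-1}(2n-1-4j).\tag{34}$$

This holds for $n=1$ and $j=0$. Suppose that it holds for some $j<n$. Up to the sign $(-1)^{n-1}$, the input to the next threshold is

$$8j(n-j)+4(2n-1-4j)=8(j+1)(n-j-1)+4\ge4.$$

The threshold subtracts exactly $4$ from both the value and the increment, which gives (34) for $j+1$. The case $(n,n)$ coincides with the case $(n+1,0)$, so the claim follows by induction.

Now $2n^2=m_n+2n$. For even $n$, take $j=n/2$ in (34). For odd $n$, take $j=(n-1)/2$ and advance two more steps. In both cases $s_{2n^2}=(-1)^{n-1}2n^2$, which proves (8). ■
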